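# CONSTANT-FACTOR APPROXIMATION OF CONSTRAINED MAXIMUM FLOWS FOR ALL PAIRS AND ALL BUDGETS IN UNDIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constrained maximum flow problem asks how much flow can be sent from a source to a sink within a cost budget. We show that one computation approximates the answer for every source, sink and budget. Our networks are undirected, with $n$ nodes, $m$ edges, and polynomially bounded nonnegative integer costs and capacities. For every fixed $\epsilon>0$, a randomized algorithm builds a table of size $O(n^{1+\epsilon})$ in $O(mn^{\epsilon})$ expected time. With high probability, the table gives every constrained maximum flow value within the constant factor $2^{O(1/\epsilon^2)}$, in $O(\log\log n)$ time per query. For a fixed source and flow value, the same preprocessing time suffices to approximate the minimum cost to every sink within a factor $2^{O(1/\epsilon)}$, with no relaxation of the capacities.

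Keywords: network flows, constrained maximum flow, minimum cost flow, distance oracles, isolating cuts

## 1 Introduction

Algorithms for the constrained maximum flow problem treat one source and one sink at a time. Ahuja and Orlin (1995) use capacity scaling, Çalışkan (2008) uses double scaling, and Çalışkan (n.d.) proposes cost scaling. For polynomially bounded data, one instance now takes $m^{1+o(1)}$ time, by binary search over the minimum cost flow algorithm of Chen et al. (2022). Repeating this for all sinks takes $nm^{1+o(1)}$ time, and for all pairs, $n^2m^{1+o(1)}$ time.

The repetition can be avoided in the two extreme cases of the undirected problem. If the budget never binds, the tree of Gomory and Hu (1961) holds all the values, and Abboud et al. (2023) compute it in almost-linear time. If the capacities never bind, the value is the budget divided by a shortest path distance. Thorup and Zwick (2005) approximate all distances within $O(1/\epsilon)$ after $O(mn^\epsilon)$ expected preprocessing time.

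Less is known when both constraints matter. Suurballe and Tarjan (1984) find the cheapest two edge-disjoint paths from a source to every sink in near-linear time. For $F$ paths, Bilò et al. (2022) need $O(Fnm)$ time. Both results are exact and allow directed networks. The flow emulators of Haeupler et al. (2024) preserve lengths within a constant factor, but lose a factor $n^{\epsilon}$ in capacity. We know of no earlier constant-factor approximation for general capacities that takes subquadratic time on sparse networks, even for a single source.

We prove two results for undirected networks with polynomially bounded nonnegative integer data. Both algorithms are randomized, succeed with high probability, and take $O(mn^\epsilon)$ expected time for any fixed $\epsilon>0$.

- **One source (Theorem 1).** Given an integer $F$, we determine exactly which sinks can receive $F$ units, and approximate the minimum cost for each within $2^{O(1/\epsilon)}$. We also approximate the whole budget-versus-flow curve of every sink, losing this factor in the budget and only $1+\eta$ in the flow, for any fixed $\eta>0$.
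- **All pairs (Theorem 2).** We build a table of size $O(n^{1+\epsilon})$ that approximates the constrained maximum flow value for any source, sink and budget within $2^{O(1/\epsilon^2)}$.

The algorithms return values, not the flows that attain them.

Our first tool is a version of the isolating cuts lemma for node potentials. The lemma for cuts is due to Li and Panigrahi (2020) and Abboud et al. (2021), and Chekuri and Quanrud (2021) extend it to symmetric bisubmodular functions. Our sampling scheme adapts the cut threshold algorithm of Li and Panigrahi (2021). Unlike cuts, potentials cannot be made disjoint, but their upper halves can.

Our second tool is a structural result (Lemmas 8 and 9). If no two nodes of a set can exchange much flow within the budget, then many of them lie in disjoint regions from which little flow can escape. Its proof combines ball growing, as in metric Ramsey theory (Bartal et al., 2005), with a counting argument related to length-constrained expander decomposition (Haeupler et al., 2022). The table itself consists of neighborhood covers (Awerbuch and Peleg, 1990; Cohen, 1998).

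## 2 Problem Description

Let $G=(N,E)$ be a connected undirected network, possibly with parallel edges. Edge $e$ has an integer capacity $1\le u_e\le U$ and an integer cost $0\le c_e\le C$. We assume $m,U,C\le n^{O(1)}$. The flow on an edge $e=\{i,j\}$ from $i$ to $j$ is $x_{ij}=-x_{ji}$, and $|x_e|$ is its absolute value. For distinct nodes $s,t$ and a real budget $D\ge0$, let $v(s,t,D)$ be the optimal value of

$$\max\ F \tag{1}$$

subject to

$$\sum_{\{i,j\}\in E}x_{ij}=\begin{cases}F&i=s\\-F&i=t\\0&\text{otherwise}\end{cases}\qquad\forall i\in N \tag{2}$$

$$\sum_{e\in E}c_e|x_e|\le D \tag{3}$$

$$|x_e|\le u_e\qquad\forall e\in E. \tag{4}$$

Scaling a flow down shows that $v(s,t,D/\beta)\ge v(s,t,D)/\beta$ for $\beta\ge1$.

Let $\kappa(s,t,F)$ be the minimum cost of a flow of value $F\ge0$ satisfying Eqs. 2 and 4, or $\infty$ if there is none. For an integer $F\ge1$, the *marginal cost* is

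$$\rho_F(s,t)=\kappa(s,t,F)-\kappa(s,t,F-1),$$

or $\infty$ if the value $F$ is infeasible. The function $\kappa$ is convex, and linear between consecutive feasible integers. Each finite $\rho_F$ is an integer in $[0,nC]$ (Ahuja et al., 1993).

All three quantities are symmetric in $s$ and $t$. We extend them to a nonempty set $T$ of sinks by merging $T$ into one node.

## 3 Motivation

Çalışkan (n.d.) motivates the constrained maximum flow problem by the task of measuring the capacity of a distribution network under a transportation budget. A planner who is choosing depots or setting budgets needs this measure for many origins, destinations and budgets. When the links can be used in both directions, this is the problem that we study.

Three observations explain the form of our results.

First, the restriction to undirected networks is necessary for a small table. In a directed bipartite network with all arcs going from one side to the other, any finite approximation reveals every arc. This requires $\Omega(n^2)$ bits.

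Second, the factor must depend on $\epsilon$. With unit costs, unit capacities and $D=1$, the value $v(s,t,D)$ is the reciprocal of the distance. The girth argument for distance oracles (Thorup and Zwick, 2005) then shows that a table of size $O(n^{1+\epsilon})$ has factor $\Omega(1/\epsilon)$.

Third, exact values appear to be hard even for one source, although they are easy in both extreme cases. Take two lists of $p$ binary vectors of dimension $q$. Create a node for each vector, a node for each coordinate, and a source $s$. Join $s$ to each vector of the first list with capacity 1. Join every vector to its nonzero coordinates with capacity $p$. Give all edges unit cost.

For a vector $t$ of the second list, a flow of value $p$ from $s$ to $t$ must saturate every edge at $s$. The unit that starts through a given vector costs at least 3, and can cost 3 exactly when that vector shares a coordinate with $t$. Hence $v(s,t,3p)=p$ if and only if no vector of the first list is orthogonal to $t$. Computing the exact values for all sinks is therefore at least as hard as the orthogonal vectors problem (Williams, 2005).

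## 4 Preliminaries

We fix an integer constant $k\ge2$ and put $L=\lceil\log_2n\rceil+1$. The notation $\tilde O$ hides powers of $\log n$ and constants that depend on $k$. *With high probability* means with probability at least $1-n^{-w}$ for any chosen constant $w$. When a procedure runs on a subnetwork, $n$ keeps its value for the whole network.

A *potential* is a function $\pi:N\to\mathbb R$. Writing $z^+=\max\{z,0\}$, we define its *energy* as

$$\Phi(\pi)=\sum_{e=\{i,j\}\in E}u_e\big(|\pi(i)-\pi(j)|-c_e\big)^+. \tag{5}$$

Negating $\pi$ or adding a constant leaves the energy unchanged. Each term is a convex function of a difference, so

$$\Phi(\min\{p,q\})+\Phi(\max\{p,q\})\le\Phi(p)+\Phi(q). \tag{6}$$

**Definition 1 (Optimal and least potentials).** *A potential is optimal for a nonempty boundary $B\subseteq N$ if it has minimum energy among the potentials that agree with it on $B$. It is least if it is also pointwise at most every other such minimizer.*

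Since $G$ is connected, the minimizers for given boundary values form a nonempty compact set. By Eq. 6 this set is closed under pointwise minima, so a least potential exists. Least potentials occur only in the analysis.

Finding an optimal potential is the dual of a minimum cost circulation problem. Replace each edge by two opposite arcs, and join a new root to each $i\in B$ by two opposite arcs with capacity $mU+1$ and costs $\pm\pi(i)$.

By a *flow computation* we mean finding primal and dual optimal solutions of minimum cost flow problems that have $O(m)$ arcs in total and integer data bounded by $n^{O(1)}$. All our instances have this form after scaling. A flow computation takes $m^{1+o(1)}$ time (Chen et al., 2022; van den Brand et al., 2023). Wice (2026) gives an $\tilde O(m)$ expected time bound, which we do not need.

**Lemma 1.** *Let $T$ be nonempty, $r\notin T$ and $h\ge0$. Then*

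$$\min\{\Phi(\pi):\pi(r)=h,\ \pi=0\text{ on }T\}=\max_{F\ge0}\{hF-\kappa(r,T,F)\}. \tag{7}$$

*If $\pi$ attains the minimum and a flow $x$ attains the maximum, then each $x_{ij}$ maximizes $(\pi(i)-\pi(j))\xi-c_e|\xi|$ over $|\xi|\le u_e$. For an integer $F\ge1$, the maximum is attained at a value at most $F-1$ if and only if $\rho_F(r,T)\ge h$.*

Proof: The first two statements are linear programming duality and complementary slackness. The last holds because the maximized function is concave, with slope $h-\rho_F(r,T)$ on $[F-1,F]$. □

The next two lemmas are comparison principles of the kind familiar from monotone networks (Minty, 1960).

**Lemma 2.** *Let $p$ be least for $B$, and let $q$ be optimal for $B'\supseteq B$. If $p\le q$ on $B'$, then $p\le q$ on $N$.*

Proof: The potential $\max\{p,q\}$ agrees with $q$ on $B'$, so its energy is at least $\Phi(q)$. By Eq. 6, $\Phi(\min\{p,q\})\le\Phi(p)$. Since $\min\{p,q\}$ agrees with $p$ on $B$ and $p$ is least, $p\le\min\{p,q\}$. □

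**Lemma 3.** *Let $\pi$ attain the minimum in Eq. 7, and suppose that $\rho_F(r,T)\ge h$. Let $h'>0$. If a node $t$ and a nonempty set $S$ satisfy $\pi(t)-\pi(i)\ge h'$ for all $i\in S$, then $\rho_F(t,S)\ge h'$.*

Proof: By Lemma 1, a flow $x$ of value at most $F-1$ attains the maximum in Eq. 7. After removing cycles, $x$ is a sum of path flows from $r$ to $T$. Its net flow out of any node set is then at most $F-1$.

Fix $0\le h''<h'$. Let $\pi'$ and $x'$ solve Eq. 7 for $t$, $S$ and $h''$, and put

$$Y=\{i:\pi(i)-\pi'(i)\ge\pi(t)-\pi'(t)\}.$$

This set contains $t$ and is disjoint from $S$. On an edge with $i\in Y$ and $j\notin Y$ we have $\pi(i)-\pi(j)>\pi'(i)-\pi'(j)$. The maximizing property in Lemma 1 then gives $x_{ij}\ge x'_{ij}$. Summing over these edges shows that $x'$ has value at most $F-1$. Hence $\rho_F(t,S)\ge h''$, and we let $h''$ tend to $h'$. □

For all pairs we use a second description of the dual. A *surcharge* is a vector $y\in\mathbb R^E_{\ge0}$, and its *weight* is $\sum_eu_ey_e$. Surcharges are the moving cuts of Haeupler et al. (2020). Let $\operatorname{dist}_y$ denote shortest path distance under the lengths $c+y$. For a fixed budget $D>0$, define

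$$d(r,T)=\max\{\operatorname{dist}_y(r,T):y\text{ has weight at most }D\},$$

with $d(r,\emptyset)=\infty$ and $d(r,t)=d(r,\{t\})$. Enlarging $T$ cannot increase $d(r,T)$.

**Lemma 4.** *Let $T$ be nonempty and $r\notin T$.*

*(a) $d(r,T)\le d(r,t)+d(t,T)$ for every node $t$.*

*(b) For $h\ge0$, $d(r,T)\ge h$ if and only if the minimum in Eq. 7 is at most $D$.*

*(c) $D/v(r,T,D)\le d(r,T)\le2D/v(r,T,D)$.*

Proof: Part (a) follows from the triangle inequality for each $\operatorname{dist}_y$. For (b), a surcharge $y$ gives the potential $\min\{h,\operatorname{dist}_y(\cdot,T)\}$, whose energy is at most the weight of $y$. Conversely, a potential $\pi$ gives the surcharge $y_e=(|\pi(i)-\pi(j)|-c_e)^+$, of weight $\Phi(\pi)$.

By (b) and Eq. 7,

$$d(r,T)=\inf_{F>0}\frac{D+\kappa(r,T,F)}{F}.$$

Write $v=v(r,T,D)$, which is positive. At $F=v$ the ratio is at most $2D/v$, and for $F\le v$ it is at least $D/v$. For $F>v$, convexity gives $\kappa(r,T,F)/F\ge\kappa(r,T,F')/F'>D/F'$ for all $F'\in(v,F]$. The ratio is again at least $D/v$. □

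## 5 The Isolation Algorithms

We use the constants

$$\alpha=k2^k,\qquad\beta=4\alpha,\qquad\sigma=8\beta,\qquad\Lambda=2^{20}k\sigma,\qquad\Gamma=4\sigma^2\Lambda^{k-1}.$$

Both algorithms rely on the procedure *isolate* in Figure 1. It takes a set $R$ of terminals, a disjoint and possibly empty set $Z$, and a height $a>0$. It returns a region $N_r$ for each terminal $r$, and does nothing if $R$ is empty.

Figure 1: The procedure *isolate*

```
procedure isolate(R, Z, a);
begin
  give the nodes of R distinct codes in {+1, −1}^L;
  for ℓ := 1 to L do
    compute an optimal potential π_ℓ for the boundary R ∪ Z, with
      π_ℓ(r) = a·code_ℓ(r) for r ∈ R, and π_ℓ = 0 on Z;
  end for
  for every r ∈ R do
    set N_r := {i : code_ℓ(r)·π_ℓ(i) > 0 for all ℓ};
  end for
end
```

The procedure *threshold* in Figure 2 looks for the sinks with high marginal cost. In each round, it samples terminals from the set $W$ of unresolved nodes and isolates them. A terminal that cannot send $F$ units out of its region at low marginal cost then certifies the nodes of high potential around it.

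Figure 2: The procedure *threshold*

```
procedure threshold(s, F, h);
begin
  set W := N − {s};
  repeat ⌈8kL(k+1+w) n^(2/k) ln n⌉ times
    pick g ∈ {0,…,k−1} and ℓ ∈ {1,…,L} uniformly at random;
    form R by taking each node of W independently with probability 2^(−ℓ);
    set a := (2^(g+1) − 1)h;
    isolate(R, {s}, a);
    for every r ∈ R with ρ_F(r, N − N_r) ≥ a do
      compute an optimal potential q for the boundary {r} ∪ (N − N_r),
        with q(r) = a, and q = 0 on N − N_r;
      remove from W every node i with q(i) ≥ h;
    end for
  end repeat
  return the set of removed nodes;
end
```

The algorithm *single_source* converts these answers into estimates.

1. **Marginal costs.** Run *threshold*$(s,F,h)$ for all powers of two $h$, from the largest one not exceeding $1/\alpha$ to the first one exceeding $\max\{1,nC\}$. Set $\hat\rho_F(t)=0$ if no run returns $t$, and $\hat\rho_F(t)=\infty$ if the last run does. Otherwise set $\hat\rho_F(t)=2\alpha h$, where $h$ is the largest value whose run returns $t$.

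2. **Total costs.** For an integer $F\ge1$, set
$$\hat\kappa(t,F)=\sum_{z=0}^{\lfloor\log_2F\rfloor}2^z\hat\rho_{F+1-2^z}(t).$$

3. **Flow values.** Given $\eta>0$, multiply all capacities by $M=\lceil1/\eta\rceil$. In the scaled network, compute $\hat\kappa(t,F_z)$ for $F_0=M$ and $F_{z+1}=F_z+\lfloor F_z/M\rfloor$, stopping at the first value above $MmU$. Set
$$\hat v(t,D)=\frac1M\max_zF_z\min\Big\{1,\frac{MD}{\hat\kappa(t,F_z)}\Big\},$$
where the minimum is read as 1 if the denominator is zero.

The procedure *cover* in Figure 3 takes a budget $D>0$, which determines $d$, and a radius $\Delta$. It assigns to each node a *home cluster* of small diameter that contains all nodes within distance $\Delta$ of that node.

To estimate distances from a terminal $r$, it runs *single_source* with $\eta=1$ on the component of $r$ in the subnetwork induced by $N_r$. It sets $\hat d(r,r)=0$, sets $\hat d(r,i)=2D/\hat v(i,D)$ for the other nodes of this component, and sets $\hat d(r,i)=\infty$ elsewhere.

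Figure 3: The procedure *cover*

```
procedure cover(D, Δ);
begin
  set W := N;
  repeat ⌈128 k²L²(1+w) n^(2/k) ln n⌉ times
    pick g ∈ {0,…,k−1} and ℓ ∈ {1,…,L} uniformly at random;
    form R by taking each node of W independently with probability 2^(−ℓ);
    set Δ_g := Λ^g·Δ;  a := 8σΔ_g;
    isolate(R, ∅, a);
    for every r ∈ R with d(r, N − N_r) ≥ a do
      compute the estimates d̂(r, ·) within N_r;
      store the cluster K := {i : d̂(r, i) ≤ 2σ²Δ_g};
      for every t ∈ W with d̂(r, t) ≤ σΔ_g do
        set home(t) := K and remove t from W;
      end for
    end for
  end repeat
end
```

The tests on a terminal $r$ in Figures 2 and 3, and the computation of $q$, take place in the network with $N\setminus N_r$ merged into one node. Each needs a constant number of minimum cost flows in that network. The test in Figure 3 uses Lemma 4(b).

## 6 Analysis of the Algorithms

We first show that *isolate* captures the upper half of a potential that separates one terminal from the others.

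**Lemma 5.** *The regions are pairwise disjoint, avoid $Z$, and satisfy $r\in N_r$. Let $p$ be least for a boundary contained in $R\cup Z$. If $p(r)\le a$, $p\le-a$ on $R\setminus\{r\}$, and $p\le0$ on $Z$, then $N_r$ contains every node at which $p$ is positive.*

Proof: The first statement follows from the boundary values and the distinctness of the codes. For each $\ell$, the potential $\mathrm{code}_\ell(r)\pi_\ell$ is optimal for $R\cup Z$ and is at least $p$ on this set. By Lemma 2 it is at least $p$ everywhere. □

An edge meets at most two regions. The merged networks of a round therefore have at most $2m$ edges in total, and a round of *threshold* takes $O(L)$ flow computations.

**Lemma 6.** *Every node $t$ returned by threshold has $\rho_F(s,t)\ge h$. With probability at least $1-n^{-w}$, every node $t\ne s$ with $\rho_F(s,t)\ge\alpha h$ is returned.*

Proof: A removed node $t$ satisfies $q(t)-q(s)\ge h$, so Lemma 3 gives the first statement.

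For the second, consider the start of a round and define the nested sets

$$S_z=\{t\in W:\rho_F(s,t)\ge z2^kh\},\qquad z=0,\dots,k.$$

Suppose that $S_k\ne\emptyset$. Then some $z\ge1$ has $|S_{z-1}|\le n^{1/k}|S_z|$. Fix this $z$ and put $H=z2^kh$.

For $t\in S_z$, let $p_t$ be least for $\{s,t\}$, with $p_t(t)=H$ and $p_t(s)=0$. Define

$$b_g=(2^{g+1}-2)h,\qquad W_g(t)=\{i\in W:p_t(i)\ge H-b_g\},\qquad g=0,\dots,k.$$

These sets increase with $g$ and contain $t$. We can thus choose $g<k$ with $|W_{g+1}(t)|\le n^{1/k}|W_g(t)|$, and $\ell\in\{1,\dots,L\}$ with $1/4<2^{-\ell}|W_{g+1}(t)|\le1/2$. Say that $t$ *succeeds* if the round picks these values and $R\cap W_{g+1}(t)=\{t\}$. The probability of success is at least

$$\frac1{kL}\cdot2^{-\ell}\cdot\frac12\ \ge\ \frac1{8kL|W_{g+1}(t)|}.$$

Suppose that $t$ succeeds. The height of the round satisfies $a=b_g+h$, $2a=b_{g+1}$ and $a<H$. The potential $p=p_t-H+a$ thus has $p(t)=a$, $p(s)<0$, and $p<-a$ on $R\setminus\{t\}$. By Lemma 5, $p\le0$ outside $N_t$.

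Lemma 3, applied to $p_t$, now gives $\rho_F(t,N\setminus N_t)\ge a$, so $t$ passes the test. Lemma 2 gives $q\ge p$. Since $p\ge h$ on $W_g(t)$, this set lies in $N_t$ and is removed. It also lies in $S_{z-1}$, by Lemma 3 and the inequality $H-b_g>(z-1)2^kh$.

Different successful nodes have disjoint regions. The expected number of nodes removed from $S_{z-1}$ is therefore at least

$$\sum_{t\in S_z}\frac{|W_g(t)|}{8kL|W_{g+1}(t)|}\ \ge\ \frac{|S_z|}{8kLn^{1/k}}\ \ge\ \frac{|S_{z-1}|}{8kLn^{2/k}},$$

where $g$ depends on $t$.

Consider the product $|S_0||S_1|\cdots|S_k|$. It starts at no more than $n^{k+1}$, and no factor ever grows. Each round multiplies its expectation by at most $1-1/(8kLn^{2/k})$. Its final expectation is at most $n^{-w}$. Since the product is at least 1 whenever $S_k\ne\emptyset$, the lemma follows. □

This yields our result for one source.

**Theorem 1.** *Let $G$ be an undirected network as in Section 2, let $s\in N$, and let $k\ge2$ and $\eta\in(0,1]$ be fixed. Put $\beta=k2^{k+2}$. Each of the following can be computed, with high probability, by $\tilde O(n^{2/k})$ flow computations.*

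*(a) For a given positive integer $F\le mU$, estimates for all $t\ne s$ with*
$$\kappa(s,t,F)\le\hat\kappa(t,F)\le\beta\,\kappa(s,t,F).$$

*(b) For every $t\ne s$, a function described by $O(\log n)$ numbers such that, for all $D\ge0$,*
$$\frac{v(s,t,D/\beta)}{1+\eta}\le\hat v(t,D)\le v(s,t,D).$$

Proof: The algorithm calls *threshold* $O(\log^3n)$ times, so with high probability every call succeeds.

If no run in Step 1 returns $t$, then $\rho_F(s,t)<1$, so it is zero. If the last run returns $t$, then $\rho_F(s,t)>nC$, so it is infinite. Otherwise the largest $h$ whose run returns $t$ satisfies $h\le\rho_F(s,t)<2\alpha h$. In all cases,

$$\rho_F(s,t)\le\hat\rho_F(t)\le2\alpha\rho_F(s,t).$$

The sequence $\rho_F,\rho_{F-1},\dots,\rho_1$ is nonincreasing and sums to $\kappa(s,t,F)$. Grouping its terms in blocks of doubling length gives

$$\kappa(s,t,F)\le\sum_z2^z\rho_{F+1-2^z}(s,t)\le2\kappa(s,t,F).$$

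This proves (a).

For (b), work in the scaled network, where budgets and flow values are both multiplied by $M$. Each term in the maximum of Step 3 is the value of a flow of cost at most $MD$. This gives the upper bound.

Let $v'$ be the optimal value for the budget $MD/\beta$. If $v'\ge F_0$, take the largest $F_z\le v'$. Then $\hat\kappa(t,F_z)\le MD$ and $F_z\ge v'/(1+\eta)$. If $v'<F_0$, we use the fact that $\kappa$ is finite and linear on $[0,F_0]$ in the scaled network. It gives $v'=F_0MD/(\beta\kappa(s,t,F_0))$, so the term with $z=0$ is at least $v'$. □

We turn to all pairs. The next lemma shows that a terminal that passes the test in Figure 3 can measure short distances within its own region.

**Lemma 7.** *Suppose that $d(r,N\setminus N_r)\ge a$ and that the call to single_source succeeds. Then $\hat d(r,i)\ge d(r,i)$ for every node $i$, and $\hat d(r,i)\le\sigma d(r,i)$ whenever $d(r,i)\le a/4$.*

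Proof: Assume $i\ne r$. Let $v'$ be the constrained maximum flow value from $r$ to $i$ within $N_r$, taken as zero if $i\notin N_r$. Since $v'\le v(r,i,D)$, the first statement follows from Theorem 1 and Lemma 4(c).

Decompose an optimal flow from $r$ to $i$ in $G$ into paths. Cut each path that leaves $N_r$ at its first node outside. These initial segments form a flow from $r$ to $N\setminus N_r$ within the budget. By Lemma 4(c), they carry at most $2D/a$ units. If $d(r,i)\le a/4$, the other paths show that

$$v'\ge\frac D{d(r,i)}-\frac{2D}a\ge\frac D{2d(r,i)}.$$

In particular, $i$ lies in the component of $r$. Theorem 1 gives $\hat v(i,D)\ge v'/(2\beta)$, and hence $\hat d(r,i)\le8\beta d(r,i)$. □

We must show that terminals pass this test often enough. The difficulty is that a node can be far from each member of a set and still be close to the set, because it can divide its flow among the members. Separating every pair with its own surcharge is too expensive. The following lemma separates a large subset with only a constant number of surcharges per node.

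**Lemma 8.** *Let $\theta>0$, and let $A$ be a nonempty set of nodes with $d(i,j)\ge\theta$ for all distinct $i,j\in A$. Put $\mu=\theta/(64k)$. There are a set $I\subseteq A$ with $|I|\ge|A|^{1-1/k}$ and a surcharge $y$ of weight at most $40D|I|$ such that $\operatorname{dist}_y(i,j)>\mu$ for all distinct $i,j\in I$.*

Proof: Call a surcharge *basic* if its weight is at most $D$. We first split a set $A$ of size $\nu\ge2$ into smaller pieces. Put $\tau=\theta/8=8k\mu$, and let $B_y(i,b)=\{j\in A:\operatorname{dist}_y(i,j)\le b\}$.

Given a surcharge $y$, call $i\in A$ *light* if some basic surcharge $y^i$ satisfies $|B_{y+y^i}(i,\tau)|\le\nu^{7/8}$. Otherwise call $i$ *heavy*.

*Separating the heavy nodes.* Start with $y=0$. While there are distinct heavy nodes $i,j$ with $\operatorname{dist}_y(i,j)\le2\tau$, add to $y$ a basic surcharge $y'$ with $\operatorname{dist}_{y'}(i,j)\ge8\tau$.

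Consider one such addition. Because $i$ and $j$ are heavy for $y$, each of $B_{y+y'}(i,\tau)$ and $B_{y+y'}(j,\tau)$ has more than $\nu^{7/8}$ nodes. A node of the first ball and a node of the second are at distance at most $4\tau$ under $y$, and at least $6\tau$ under $y+y'$. The number of ordered pairs of $A$ within distance $4\tau$ thus falls by more than $\nu^{7/4}$. Distances never decrease, so there are at most $\nu^{1/4}$ additions. We now fix $y$. Its heavy nodes are more than $2\tau$ apart.

*Forming the pieces.* Set $Y=A$. While $Y$ contains a light node $i$, consider

$$Y_g=Y\cap B_{y+y^i}(i,g\mu),\qquad g=0,\dots,8k.$$

Some $g<8k$ has $|Y_{g+1}|\le\nu^{1/(8k)}|Y_g|$. Make $Y_g$ a piece, record $y^i$, and delete $Y_{g+1}$ from $Y$. When only heavy nodes remain, make each of them a piece.

Under the sum of $y$ and the recorded surcharges, distinct pieces are more than $\mu$ apart. Every piece $P$ has at most $\nu^{7/8}$ nodes, and together the pieces have at least $\nu^{1-1/(8k)}$ nodes. Therefore

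$$\sum_P|P|^{1-1/k}\ \ge\ \nu^{-7/(8k)}\sum_P|P|\ \ge\ \nu^{1-1/k}. \tag{8}$$

In particular, there are at least two pieces.

*Recursion.* Split each piece in the same way, starting again from the zero surcharge, until only single nodes remain. Let $I$ be the set of these nodes, and let the final $y$ be the sum of all surcharges used. Any two nodes of $I$ are more than $\mu$ apart under $y$. By Eq. 8 and induction, a set of size $\nu$ in the recursion tree has at least $\nu^{1-1/k}\ge\nu^{1/2}$ leaves below it. This gives the bound on $|I|$.

It remains to count the basic surcharges. At most one is recorded for each piece, and the tree has fewer than $2|I|$ vertices. We charge the additions made for heavy nodes in a set of size $\nu$ equally to the leaves below it. Each such leaf pays at most $\nu^{-1/4}$.

The successive proper ancestors of a leaf have sizes at least $2^{(8/7)^z}\ge2^{1+z/7}$, for $z=0,1,\dots$. A leaf therefore pays at most

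$$\sum_{z\ge0}2^{-1/4-z/28}<35.$$

Fewer than $40|I|$ basic surcharges are used in all. □

**Lemma 9.** *Under the hypothesis of Lemma 8, at least $|A|^{1-1/k}/2$ nodes $i\in A$ lie in pairwise disjoint sets $Q_i\subseteq N$ with*

$$d(i,N\setminus Q_i)\ge\frac{\theta}{2^{15}k}.$$

Proof: Take $I$, $y$ and $\mu$ from Lemma 8. For $i\in I$, let $Q_i=\{j\in N:\operatorname{dist}_y(i,j)<\mu/2\}$. These sets are disjoint.

Let $y^{(i)}$ equal $y$ on the edges with an end in $Q_i$, and zero elsewhere. Then $\operatorname{dist}_{y^{(i)}}(i,N\setminus Q_i)\ge\mu/2$. The weights of these surcharges sum to at most $80D|I|$, so at least half of them have weight at most $160D$. Dividing such a surcharge by 160 makes it basic and divides distances by at most 160. Hence $d(i,N\setminus Q_i)\ge\mu/320\ge\theta/(2^{15}k)$. □

The algorithm never constructs the sets $Q_i$. Their existence is enough to make random sampling work.

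**Lemma 10.** *With high probability, cover assigns a home cluster to every node $t$, and*

$$\{i:d(t,i)\le\Delta\}\ \subseteq\ \mathrm{home}(t)\ \subseteq\ \{i:d(t,i)\le\Gamma\Delta\}.$$

*It uses $\tilde O(n^{4/k})$ flow computations, and its clusters have total size $\tilde O(n^{1+2/k})$.*

Proof: There are $\tilde O(n^{2/k})$ rounds, and the regions of each round are disjoint. This and Theorem 1 give both resource bounds. We analyze the process in which any failed call to *single_source* is replaced by a correct answer. By a union bound, it coincides with the actual process with high probability.

Suppose that $t$ receives the cluster of $r$, and that $d(t,i)\le\Delta$. Then $d(r,i)\le\sigma\Delta_g+\Delta\le a/4$. By Lemma 7, $\hat d(r,i)\le\sigma a/4=2\sigma^2\Delta_g$, so $i$ belongs to the cluster. Any two nodes of the cluster are within distance $4\sigma^2\Delta_g\le\Gamma\Delta$. This proves the inclusions.

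To show that $W$ becomes empty, consider the start of a round. For $t\in W$ and $g=0,\dots,k$, put $\Delta_g=\Lambda^g\Delta$ and

$$W_g(t)=\{i\in W:d(t,i)\le\Delta_g\}.$$

Choose $g<k$ with $|W_{g+1}(t)|\le n^{1/k}|W_g(t)|$, and the integer $z$ with $2^z\le|W_{g+1}(t)|<2^{z+1}$. The pairs $(g,z)$ divide $W$ into at most $kL$ classes. Call $t$ *good* if it lies in a set $Q\subseteq N$ with

$$d(t,N\setminus Q)\ge32\sigma\Delta_g\qquad\text{and}\qquad|Q\cap W|\le8kLn^{2/k}|W_g(t)|. \tag{9}$$

*At least half of $W$ is good.* Suppose that a class $(g,z)$ has $b>0$ nodes that are not good. Take a maximal subset $A$ of them with pairwise distances above $\Delta_{g+1}$. Then $|A|\ge b/2^{z+1}$.

Apply Lemma 9 with $\theta=\Delta_{g+1}$, noting that $\theta/(2^{15}k)=32\sigma\Delta_g$. We obtain at least $b/(2^{z+2}n^{1/k})$ disjoint sets, each satisfying the first condition of Eq. 9 for a node of $A$. Each must violate the second, and so contains more than $8kLn^{1/k}2^z$ nodes of $W$. Hence $2kLb\le|W|$. Summing over the classes proves the claim.

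*A good node is often removed.* Let $t$ be good, with $g$ and $Q$ as in Eq. 9. The first condition implies $W_g(t)\subseteq Q$. With probability $1/(kL)$, the round picks this $g$ and the $\ell$ for which $1/4<2^{-\ell}|Q\cap W|\le1/2$. Given these choices, $R\cap Q$ consists of a single node $r\in W_g(t)$ with probability at least

$$\frac{|W_g(t)|}{8|Q\cap W|}\ge\frac1{64kLn^{2/k}}.$$

In that event, Lemma 4(a) gives

$$d(r,R\setminus\{r\})\ge d(r,N\setminus Q)\ge32\sigma\Delta_g-\Delta_g\ge2a.$$

Let $p$ be least for the boundary $R$, with value $a$ at $r$ and $-a$ at the other terminals. By Lemma 4(b), $\Phi(p)\le D$. If $R=\{r\}$, this holds because constant potentials have zero energy.

By Lemma 5, the potential $\max\{p,0\}$ vanishes outside $N_r$. It equals $a$ at $r$, and its energy is at most $\Phi(p)$. Thus $d(r,N\setminus N_r)\ge a$, and $r$ passes the test. Since $d(r,t)\le\Delta_g$, Lemma 7 shows that $t$ is removed.

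Each round therefore multiplies the expected size of $W$ by at most $1-1/(128k^2L^2n^{2/k})$. The final expected size is at most $n^{-w}$. □

Combining the covers for all scales gives our main result.

**Theorem 2.** *Let $G$ be an undirected network as in Section 2, and let $k\ge2$ be fixed. A randomized algorithm builds a table of $\tilde O(n^{1+2/k})$ words with $\tilde O(n^{4/k})$ flow computations, in $m^{1+o(1)}n^{4/k}$ expected time. With high probability, the following holds for all distinct $s,t\in N$ and all $D\ge0$. On the query $(s,t,D)$, the table returns in $O(\log\log n)$ time a number $\hat v$ with*

$$\hat v\le v(s,t,D)\le8\Gamma\hat v,\qquad\text{where }8\Gamma=2^{O(k^2)}.$$

Proof: Let $D_{\max}$ be the smallest power of two that is at least $\max\{1,mUC\}$. Larger budgets do not change $v$. For $1\le D\le D_{\max}$, Lemma 4(c) places every distance between distinct nodes in the interval $[1/(mU),\,2\max\{D_{\max},nC\}]$.

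Run *cover*$(D,\Delta)$ for $D=1,2,4,\dots,D_{\max}$, and for the powers of two $\Delta$ from just below $1/(\Gamma mU)$ to just above $2\max\{D_{\max},nC\}$. Store each cluster in a static hash table with constant lookup time. There are $O(\log^2n)$ calls, so the resource bounds follow from Lemma 10.

For a query with $D\ge1$, let $D'$ be the largest stored budget not exceeding $D$. Then $v(s,t,D')\le v(s,t,D)\le2v(s,t,D')$. In the covers for $D'$, the test $t\in\mathrm{home}(s)$ fails at the smallest radius and succeeds at the largest. Bisection finds, in $O(\log\log n)$ tests, a radius $\Delta$ such that the test succeeds at $\Delta$ and fails at $\Delta/2$. By Lemma 10,

$$\Delta/2<d(s,t)\le\Gamma\Delta.$$

Return $\hat v=D'/(\Gamma\Delta)$. By Lemma 4(c),

$$\hat v\le v(s,t,D)\le\frac{4D'}{d(s,t)}\le8\Gamma\hat v.$$

For $D=0$, only edges of zero cost can carry flow, and on these edges the budget has no effect. We build the same table for each component of the zero-cost subnetwork and query it with budget 1. The answer is zero for nodes in different components.

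Finally, $v(s,t,0)$ is an integer and every positive marginal cost is at least 1, so $v(s,t,\cdot)$ is affine on $[0,1]$. For $0<D<1$, we interpolate between the answers for 0 and 1. □

For $0<\epsilon\le1$, the bounds stated in the introduction follow by taking $k=\lceil3/\epsilon\rceil$ in Theorem 1 and $k=\lceil5/\epsilon\rceil$ in Theorem 2.

## 7 Conclusion

In an undirected network with polynomially bounded nonnegative integer data, $O(n^\epsilon)$ minimum cost flow computations suffice to approximate the constrained maximum flow for all pairs and all budgets within a constant factor. For a single source and a given flow value, the approximation can be confined entirely to the cost.

Our constants are large, and a gap remains between the factor $2^{O(1/\epsilon^2)}$ and the lower bound $\Omega(1/\epsilon)$. We also leave open whether the exact treatment of capacities in Theorem 1 extends to all pairs.

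## References

A. Abboud, R. Krauthgamer, and O. Trabelsi. Subcubic algorithms for Gomory–Hu tree in unweighted graphs. In *Proceedings of STOC*, 2021.

A. Abboud, J. Li, D. Panigrahi, and T. Saranurak. All-pairs max-flow is no harder than single-pair max-flow: Gomory–Hu trees in almost-linear time. In *Proceedings of FOCS*, 2023.

R.K. Ahuja and J.B. Orlin. A capacity scaling algorithm for the constrained maximum flow problem. *Networks*, 25:89–98, 1995.

R.K. Ahuja, T.L. Magnanti, and J.B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall, 1993.

B. Awerbuch and D. Peleg. Sparse partitions. In *Proceedings of FOCS*, 1990.

Y. Bartal, N. Linial, M. Mendel, and A. Naor. On metric Ramsey-type phenomena. *Annals of Mathematics*, 162:643–709, 2005.

D. Bilò, G. D'Angelo, L. Gualà, S. Leucci, G. Proietti, and M. Rossi. Single-source shortest $p$-disjoint paths: Fast computation and sparse preservers. In *Proceedings of STACS*, 2022.

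J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proceedings of FOCS*, 2023.

C. Çalışkan. A double scaling algorithm for the constrained maximum flow problem. *Computers and Operations Research*, 35(4):1138–1150, 2008.

C. Çalışkan. A new polynomial algorithm for the constrained maximum flow problem. Utah Valley University, n.d.

C. Chekuri and K. Quanrud. Isolating cuts, (bi-)submodularity, and faster algorithms for connectivity. In *Proceedings of ICALP*, 2021.

L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of FOCS*, 2022.

E. Cohen. Fast algorithms for constructing $t$-spanners and paths with stretch $t$. *SIAM Journal on Computing*, 28:210–236, 1998.

R.E. Gomory and T.C. Hu. Multi-terminal network flows. *Journal of the Society for Industrial and Applied Mathematics*, 9:551–570, 1961.

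B. Haeupler, D. Wajc, and G. Zuzic. Network coding gaps for completion times of multiple unicasts. In *Proceedings of FOCS*, 2020.

B. Haeupler, H. Räcke, and M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. In *Proceedings of STOC*, 2022.

B. Haeupler, D.E. Hershkowitz, J. Li, A. Roeyskoe, and T. Saranurak. Low-step multi-commodity flow emulators. In *Proceedings of STOC*, 2024.

J. Li and D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. In *Proceedings of FOCS*, 2020.

J. Li and D. Panigrahi. Approximate Gomory–Hu tree is faster than $n-1$ max-flows. In *Proceedings of STOC*, 2021.

G.J. Minty. Monotone networks. *Proceedings of the Royal Society of London A*, 257:194–212, 1960.

J.W. Suurballe and R.E. Tarjan. A quick method for finding shortest pairs of disjoint paths. *Networks*, 14:325–336, 1984.

M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52:1–24, 2005.

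A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.
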